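\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\Trunc}{\mathsf{T}}
\newcommand{\vin}{v_{\mathrm{in}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\err}{err}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\ip}[2]{\langle}{\rangle}{#1,#2}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title[Superpositions of shallow-circuit states]{Guided ground state energy estimation for superpositions of two-dimensional shallow-circuit states}
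\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given a guiding state that overlaps the ground state, a quantum computer can estimate the ground state energy of a Hamiltonian in polynomial time. Chandra, Wang and Zhang showed that a classical computer can do the same when the ground state has polynomial $\ell_1$-norm in the computational basis. They asked for a guarantee in terms of a more stable measure that does not depend on the local basis. We give one for qubits on a two-dimensional grid. Suppose the ground state is a linear combination, with polynomially bounded coefficient sum, of states prepared by \emph{unknown} nearest-neighbor circuits of depth $d$. Suppose the guiding state is an explicit combination of the same kind, with inverse-polynomial overlap. Then a randomized classical algorithm estimates the energy to inverse-polynomial error, in polynomial time for constant $d$ and in quasipolynomial time for polylogarithmic $d$. No spectral gap is needed. The ground state may have exponential $\ell_1$-norm and may saturate the two-dimensional area law. The same method simulates any quantum circuit whose intermediate states are all combinations of this kind.
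\end{abstract}

\maketitle

\section{Introduction}

In the Guided Local Hamiltonian Problem (GLHP), we are given an $n$-qubit Hamiltonian $H=\sum_{j=1}^M h_jP_j$ as a real combination of Pauli strings, and a guiding state $\vin$ with $\abs{\ip{\psi}{\vin}}^2\geq\delta$ for a ground state $\psi$. The task is to estimate the ground state energy $E_0$ to error $\varepsilon$. With $\alpha\coloneqq\sum_j\abs{h_j}$, quantum algorithms take time polynomial in the input size, $\alpha/\varepsilon$ and $1/\delta$ \cite{LT}, and the problem is BQP-complete \cite{GL}. To locate quantum advantage, we therefore need to know which properties of $\psi$ make the problem classically easy.

Kirby et al.\ \cite{Kirby} showed that the truncated power method (TPM) of Yuan and Zhang \cite{YZ} is efficient when $\psi$ is sparse and the spectral gap is not too small. Chandra, Wang and Zhang \cite{CWZ} removed the gap assumption and weakened sparsity to $\norm{\psi}_1\leq\poly(n)$. This hypothesis concerns only $\psi$, and not the states met on the way to it. However, it is fragile: one layer of single-qubit gates can raise $\norm{\psi}_1^2$ from $1$ to $2^n$. It also forces logarithmic entanglement across every cut. The authors of \cite{CWZ} asked for guarantees based on stable measures that are independent of the local basis, and pointed to the lack of such guarantees beyond one dimension.

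We answer this question in two dimensions, with a measure based on short-range entanglement. Place the qubits on a rectangular grid, and let $\cS_d$ be the set of states prepared from $\ket{0^n}$ by nearest-neighbor circuits of depth $d$. Define
\begin{equation}\label{eq:norm}
 \norm{\psi}_{(d)}\coloneqq\inf\Bigl\{\sum_i\abs{c_i}\;:\;\psi=\sum_ic_ig_i,\ g_i\in\cS_d\Bigr\}.
\end{equation}
This norm is at most $\norm{\psi}_1$ and is invariant under single-qubit basis changes. It is stable under entangling operations too, since $\norm{U\psi}_{(d+d')}\leq\norm{\psi}_{(d)}$ for every circuit $U$ of depth $d'$. For example, the cluster state on a square grid has $\norm{\psi}_{(4)}=1$, although $\norm{\psi}_1^2=2^n$ and its entanglement across the middle of the grid is of order $\sqrt n$. Our main result is that $\norm{\psi}_{(d)}$ can replace $\norm{\psi}_1$; see Table~\ref{tab}.

\begin{table}[htbp]
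\centering
\begin{tabular}{lll}
\toprule
Algorithm & Hypothesis & Runtime\\
\midrule
TPM \cite{Kirby} & $\norm{\psi}_0\leq\chi$, gap $\Delta$ & $\poly(X,\alpha/\Delta)$\\
TPM \cite{CWZ} & $\norm{\psi}_1^2\leq\chi$ & $\poly(X)$\\
This work & $\norm{\psi}_{(d)}^2\leq\chi$ on a two-dimensional grid & $X^{\poly(d)}$\\
\bottomrule
\end{tabular}
\vspace{6pt}
\caption{Classical energy estimation. Here $X=nMS\chi\alpha/(\delta\varepsilon)$, and $S$ bounds the size of the guiding state. The guiding state is a combination of basis states in the first two rows and of depth-$d$ states in the third. Our algorithm is randomized.}
\label{tab}
\end{table}

Three comments help to interpret the table.
\begin{enumerate}
\item The circuits in \eqref{eq:norm} are not given to the algorithm. They may differ from term to term, and the $g_i$ may be macroscopically different from each other and from $\vin$.
\item The grid enters only through the hypotheses on $\psi$ and $\vin$. The Pauli strings in $H$ are arbitrary. A guiding state is needed even when $\chi=1$, since otherwise diagonal Hamiltonians make the problem NP-hard.
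\item It suffices that $\psi$ be within a small inverse-polynomial distance of a vector satisfying the hypothesis. Constant-time evolution under a bounded finite-range Hamiltonian has such approximations of polylogarithmic depth, once a constant number of idle qubits is added per site \cite{HHKL}. Superpositions of product states evolved in this way are therefore covered in quasipolynomial time.
\end{enumerate}

We next compare with other work. Classical algorithms that assume nothing about the structure of $\psi$ are efficient when $\varepsilon/\alpha$ is constant \cite{GL,LeGall}, or at constant absolute error under further conditions on the gap, overlap and interaction graph \cite{ZWY}. Rigorous matrix product state (MPS) algorithms \cite{Vidal,LVV} need polynomial bond dimension, which a single two-dimensional shallow state can already lack. The simulation algorithms of \cite{BGM,BGL} handle shallow circuits that are known. The learning algorithms of \cite{Huang,LL,KKR} find an unknown shallow circuit from accurate local marginals of its output. We must instead find a shallow state that is an inverse-polynomial component of an arbitrary vector, whose marginals can be entirely different. Arunachalam and Dutt \cite{AD} showed that a search routine of this kind yields decompositions of states with bounded coefficient sum, and applied this to stabilizer states and MPS. Our main technical contribution is a classical search routine for two-dimensional shallow circuits.

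\subsection{Technical overview}

The analysis of TPM in \cite{CWZ} rests on the fact that truncation nearly preserves the overlap with $\psi$ and does not increase the norm. By \eqref{eq:norm}, it suffices to nearly preserve the overlap with every $g\in\cS_d$. We do this greedily. While the residual $u$ has overlap at least $\tau$ with some unknown $g\in\cS_d$, we find a tractable vector, called an \emph{atom}, that overlaps $u$, and subtract it. The size of the new atom and its overlap with $u$ must not depend on the size of the description of $u$. Otherwise the cost would compound over the iterations. The search has three steps.

\emph{A rough location.} Each atom carries a collection of local circuits, called an atlas. A filter built into the atom ensures that any shallow state overlapping it is disentangled by these circuits, up to logarithmically many defects. Since $u$ is a combination of atoms, one of their atlases describes $g$ roughly. The number of defects, however, depends on the description of $u$.

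\emph{Refinement.} We reduce the error to $O(\ell)$, where $\ell$ is logarithmic and independent of $u$. We weakly couple each possible defect to an ancilla, and compress the state of the ancillas to an MPS. This defines an explicit polynomial. With inverse-polynomial probability, its logarithmic gradient at a Gaussian random point correlates with the error in our description of $g$. The analysis uses a change of measure, in the spirit of the Gaussian reweighting of Barak, Kothari and Steurer \cite{BKS}.

\emph{Reduction to one dimension.} As in \cite{Huang}, dynamic programming finds a circuit $V$ that tries to disentangle $g$ along vertical walls. Here the walls retain defects, so $h=V^\dagger g$ does not factorize. We show that $h$ still overlaps a product $c$ of one-dimensional states. We then write the projection onto $h$ as an average of products of commuting reflections, one for each vertical band. A random product omits a band at logarithmic intervals. Hence $h\ip{h}{c}$ is an average of states that, with high probability, factorize over strips of logarithmic width. One of them overlaps $V^\dagger u$, and an MPS sweep finds an atom.

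\section{Algorithm and main results}

\subsection{Notation and setup}

Vector norms are Euclidean unless marked, $\ip{x}{y}=x^\dagger y$, and $\norm{\cdot}_{\tr}$ is the trace norm. There are $n\geq2$ qubits on a rectangular grid. A \emph{depth-$d$ circuit}, where $1\leq d\leq n$, has $d$ layers. Each layer consists of arbitrary unitaries on disjoint single qubits and neighboring pairs. The \emph{weight} of an explicit linear combination is the sum of the absolute values of its coefficients. The \emph{energy} of $v\neq0$ is $\ip{v}{Hv}/\ip vv$.

The guiding state $\vin$ is a unit vector. It is given as a combination of at most $S$ states in $\cS_d$, each specified by its circuit, with weight at most $S$. The parameters $d$, $\chi\geq1$, $\delta$ and $0<\varepsilon\leq\alpha$ are part of the input. We set
\begin{equation}\label{eq:params}
 A\coloneqq\frac{3I-H/\alpha}{4},\qquad
 \nu\coloneqq\frac{\varepsilon\sqrt\delta}{1000\alpha},\qquad
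 \tau\coloneqq\frac{\nu}{\sqrt\chi},\qquad
 L\coloneqq\Bigl\lceil\frac{64\alpha}{\varepsilon}\log\frac2{\sqrt\delta}\Bigr\rceil.
\end{equation}
Thus $I/2\preceq A\preceq I$, and $A$ is a combination of Pauli strings of weight at most $1$.

We count real arithmetic and Gaussian sampling at unit cost, and diagonalization of an explicit matrix at polynomial cost. Each quantity that we estimate by sampling can be estimated with failure probability $\beta$ at a cost proportional to $\log(1/\beta)$. We therefore condition throughout on all such estimates being accurate. Constants are absolute, except in Section~\ref{sec:graphs}.

\subsection{Algorithm}

For $0<\tau<1$, let
\begin{equation}\label{eq:ell}
 \ell\coloneqq\lceil C_0\log(2nS/\tau)\rceil,
\end{equation}
where $C_0$ is a sufficiently large constant. We call a procedure \emph{efficient} if its runtime is polynomial in its input length and in $e^{\poly(d)\ell}$. The algorithm stores vectors as combinations of atoms. We define atoms in Section~\ref{sec:atoms}; for now we need only the following properties.

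\begin{proposition}[Atoms]\label{prop:atoms}
There are a number $\gamma$ with $e^{-O(d^4\ell)}\leq\gamma\leq e^{-\ell}$ and a family of vectors of norm at most $1$, called atoms, with descriptions of length $e^{\poly(d)\ell}$, such that the following hold.
\begin{enumerate}
\item[(a)] Every state in $\cS_d$ is an atom, and so is a Pauli string applied to an atom. Their descriptions are efficiently computable.
\item[(b)] Inner products of atoms can be estimated efficiently to any error $e^{-\poly(d)\ell}$.
\item[(c)] Let $u$ be a combination of atoms of weight at most $\gamma^{-5}$, with $\norm u\leq1$. An efficient randomized search outputs a list of atoms with the following property. If $\abs{\ip gu}\geq\tau$ for some $g\in\cS_d$, then with probability at least $1/2$ the list contains an atom $a$ with $\abs{\ip au}\geq\gamma$.
\end{enumerate}
\end{proposition}

Lemma~\ref{lem:trunc} turns this search into a truncation procedure $\Trunc$, which Algorithm~\ref{alg} uses.

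\begin{algorithm}[htbp]
\caption{Power method with truncation to atoms}\label{alg}
\begin{algorithmic}[1]
\State $v_0\gets\vin$
\For{$t=0,\ldots,L-1$}
 \State $z\gets\Trunc(Av_t)$
 \State $r\gets$ an estimate of $\norm z$ with error at most $\sqrt\delta/100$
 \State \textbf{if} $r<\sqrt\delta/10$ \textbf{then} leave the loop
 \State $v_{t+1}\gets 3z/(4r)$
\EndFor
\State Estimate the energy of each iterate with error at most $\varepsilon/4$
\State \Return the smallest estimate $\widehat E_0$ and the corresponding iterate $v$
\end{algorithmic}
\end{algorithm}

\subsection{Main results}

All algorithms below succeed with probability at least $2/3$.

\begin{theorem}[Ground state energy estimation and preparation]\label{thm:main}
Let $\psi$ be a ground state of $H$ with $\abs{\ip\psi\vin}^2\geq\delta$. Suppose that $\norm{\psi-\psi'}\leq\nu$ for some $\psi'$ with $\norm{\psi'}_{(d)}^2\leq\chi$. Then Algorithm~\ref{alg} runs in time
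\begin{equation}\label{eq:time}
 \poly(M)\cdot\Bigl(\frac{nS\chi\alpha}{\delta\varepsilon}\Bigr)^{\poly(d)}.
\end{equation}
Its output satisfies $\abs{\widehat E_0-E_0}\leq\varepsilon$, and $v$ has energy at most $E_0+\varepsilon$. In particular, if $H$ has gap $\Delta$ above its ground space and $\varepsilon\leq\eta\Delta$, then $v/\norm v$ has squared overlap at least $1-\eta$ with the ground space.
\end{theorem}

The vector $v$ is returned as a combination of atoms, so its Pauli expectation values can be estimated efficiently. The same truncation gives a two-dimensional counterpart of Vidal's simulation of slightly entangled computations \cite{Vidal}.

\begin{theorem}[Circuit simulation]\label{thm:circuit}
Let $\psi_t=U_t\cdots U_1\ket{0^n}$, where the $U_t$ are given gates on arbitrary pairs of qubits, and let $0<\varepsilon\leq1$. Suppose that each of $\psi_1,\ldots,\psi_T$ is within $\varepsilon^2/(16T)$ of a vector $\psi'_t$ with $\norm{\psi'_t}_{(d)}^2\leq\chi$. Then a combination of atoms within distance $\varepsilon$ of $\psi_T$ can be computed in time $(nT\chi/\varepsilon)^{\poly(d)}$.
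\end{theorem}

In other geometries, we obtain a result for a smaller class of components.

\begin{theorem}[Bounded-degree graphs]\label{thm:graph}
Replace the grid by a given graph of constant degree, and let $d$ be constant. Let $\vin$ be a unit vector given as a combination of at most $S$ product states, of weight at most $S$. Let $\psi$ be a ground state with $\abs{\ip\psi\vin}^2\geq\delta$. Suppose that $\psi$ is within $\nu$ of a combination, of weight at most $\sqrt\chi$, of depth-$d$ states that each have squared overlap at least $1/\chi$ with some product state. Then the conclusions of Theorem~\ref{thm:main} can be achieved in time $\poly(n,M,S,\chi,\alpha/\varepsilon,1/\delta)$.
\end{theorem}

If $\psi$ is itself an unknown depth-$d$ state, the last hypothesis holds automatically with $\chi=S^2/\delta$, because $\psi$ overlaps one of the terms of $\vin$.

Section~\ref{sec:power} derives Theorems~\ref{thm:main} and~\ref{thm:circuit} from Proposition~\ref{prop:atoms}. Sections~\ref{sec:local}--\ref{sec:search} prove the proposition, and Section~\ref{sec:graphs} proves Theorem~\ref{thm:graph}.

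\section{Ground state energy estimation}\label{sec:power}

\subsection{Auxiliary estimate}

We use a standard greedy decomposition; compare \cite{AD}.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $y$ be a combination of atoms of weight at most $\gamma^{-4}$, with $\norm y\leq1$. With high probability, we can efficiently compute a combination $z=\Trunc(y)$ of at most $16/\gamma^2$ atoms, of weight at most $\gamma^{-3}$, such that
\begin{equation}\label{eq:trunc}
 \norm{z}^2\leq\norm y^2+2\tau,\qquad \norm{y-z}\leq1,\qquad
 \abs{\ip g{y-z}}\leq\tau\quad\text{for all }g\in\cS_d.
\end{equation}
\end{lemma}

\begin{proof}
Start with $z=0$, and write $u=y-z$. Each round applies the first of the following rules that is available.
\begin{enumerate}
\item Estimate $\re\ip zu$ to error $\tau/4$. If the estimate is at most $-3\tau/4$, replace $z$ by $(1-\tau/8)z$.
\item Run the search of Proposition~\ref{prop:atoms}(c), repeating it to make failure unlikely. Estimate $\ip au$ to error $\gamma/4$ for each atom $a$ found. If some estimate $s$ has $\abs s\geq3\gamma/4$, replace $z$ by $z+sa$.
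\item Otherwise stop.
\end{enumerate}
Inductively $\norm u\leq1$, so $\norm z\leq2$. The first rule decreases $\norm u^2$ by at least $\tau^2/8-\tau^2/16$. The second decreases it by at least $\abs s(\abs s-\gamma/2)$. Both amounts are at least $\gamma^2/16$, so there are at most $16/\gamma^2$ updates. The weight of $z$ stays below $32/\gamma^2\leq\gamma^{-3}$, and hence the search always applies. When we stop, the last bound in \eqref{eq:trunc} holds and $\re\ip zu\geq-\tau$. Expanding $\norm{z+u}^2$ gives the first bound.
\end{proof}

If $\psi$ is within $\nu=\tau\sqrt\chi$ of a vector $\psi'$ with $\norm{\psi'}_{(d)}^2\leq\chi$, then \eqref{eq:trunc} implies
\begin{equation}\label{eq:loss}
 \abs{\ip\psi{y-z}}\leq\tau\sqrt\chi+\nu=2\nu.
\end{equation}

\subsection{Correctness proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We follow the overlap argument of \cite{CWZ}. Write $c(v)\coloneqq\abs{\ip\psi v}/\norm v$, $\lambda\coloneqq\norm A\leq1$ and $\zeta\coloneqq\varepsilon/(8\alpha)$. Every iterate has norm in $[1/2,1]$.

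Suppose that $c(v_t)\geq\sqrt\delta$ and that $v_t$ has energy greater than $E_0+\varepsilon/2$. Let $y=Av_t$, so that $1/4\leq\norm y\leq1$. Since $A^2\preceq\lambda A$, we have $\norm y^2\leq\lambda(\lambda-\zeta)\norm{v_t}^2$. Since $\ip\psi y=\lambda\ip\psi{v_t}$, it follows that $c(y)\geq(1+\zeta/2)c(v_t)$. For $z=\Trunc(y)$, \eqref{eq:loss} gives $\norm z\geq\sqrt\delta/4-2\nu\geq\sqrt\delta/8$, so the loop continues. Also $\norm z\leq(1+16\tau)\norm y$ by \eqref{eq:trunc}. Therefore
\begin{equation}
 c(v_{t+1})\geq\frac{c(y)-8\nu}{1+16\tau}\geq c(y)-24\nu\geq(1+\zeta/4)\,c(v_t).
\end{equation}
We have $(1+\zeta/4)^L\sqrt\delta>1$, so some iterate has energy at most $E_0+\varepsilon/2$. All energies are at least $E_0$, and the claims about $\widehat E_0$ and the energy of $v$ follow. The squared norm of the component of $v/\norm v$ outside the ground space is at most $\varepsilon/\Delta$.

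Finally, $S\leq1/\gamma$, and each rescaling multiplies the weight by at most $1/\gamma$. Thus every input to $\Trunc$ has weight at most $\gamma^{-4}$ and at most $16(M+1)/\gamma^2$ terms. This gives \eqref{eq:time}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
Take $S=1$, $\nu=\varepsilon^2/(16T)$ and $\tau=\nu/\sqrt\chi$. Set $v_0=\frac12\ket{0^n}$ and $v_t=\Trunc(U_tv_{t-1})$. A two-qubit gate is a combination of Pauli strings of weight at most $4$. By induction, Lemma~\ref{lem:trunc} and \eqref{eq:loss} give $\norm{v_t}^2\leq1/4+2\tau t\leq1$ and $\re\ip{\psi_t}{v_t}\geq1/2-2\nu t$. Hence $\norm{2v_T-\psi_T}^2\leq8(\tau+\nu)T\leq\varepsilon^2$.
\end{proof}

\section{Local descriptions of shallow states}\label{sec:local}

Tile the grid by $d\times d$ squares, called \emph{cells}, which may be smaller at the boundary. Let $B_r(x)$ be the union of the cells within $\ell_\infty$-distance $r$ of the cell $x$, measured in cells. We use two light-cone facts. First, if $U$ has depth $d$ and $O$ acts on $B_r(x)$, then $U^\dagger OU$ and $UOU^\dagger$ act on $B_{r+1}(x)$ and depend only on the gates inside $B_{r+1}(x)$. Second, in a state prepared by a circuit from $\ket{0^n}$, regions with disjoint backward light cones have a product marginal.

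\begin{definition}[Sketches and atlases]
For a state $g$, let $g[x]$ be its marginal on $B_3(x)$. A \emph{sketch} $s$ assigns to each cell $x$ a Hermitian matrix $s_x$ on $B_3(x)$. An \emph{atlas} $\cW$ assigns to each cell $x$ a depth-$d$ circuit $W_x$ on $B_8(x)$. Its \emph{defect projectors} are $Q_x\coloneqq I-W_x\ket0\!\bra0_{B_4(x)}W_x^\dagger$. Define
\begin{equation}
 \err(s,g)\coloneqq\sum_x\norm{s_x-g[x]}_{\tr}^2,\qquad
 D(\cW,g)\coloneqq\sum_x\ip g{Q_xg}.
\end{equation}
\end{definition}

The circuits of an atlas need not be consistent with one another. Each $Q_x$ acts on $B_5(x)$. We split the cells into $K=17^2$ \emph{classes} by their coordinates modulo $17$, so that the regions $B_8(x)$ within a class are disjoint.

We also group the columns of cells into consecutive \emph{bands} of $13$ columns. The middle $5$ columns of a band form its \emph{wall}. The regions that remain when the walls are removed are called \emph{gaps}. All these sets are intersected with the grid.

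\subsection{Fitting circuits to a sketch}

Shallow states are determined by their local marginals \cite{YW}. We need a version in which the defect probability is quadratic in the marginal error.

\begin{lemma}[Comparison]\label{lem:compare}
Let $g=U\ket{0^n}$ and $h=W\ket{0^n}$, where $U,W$ have depth $d$. For a cell $y$, let $\Pi=I-W\ket0\!\bra0_yW^\dagger$. Then $\ip g{\Pi g}\leq\norm{g[y]-h[y]}_{\tr}^2$.
\end{lemma}

\begin{proof}
Let $p=\norm{\Pi g}^2$. The operator $U^\dagger\Pi U$ acts on $B_2(y)$, so $U^\dagger\Pi g=f\otimes\ket0$ for a vector $f$ on $B_2(y)$ of norm $\sqrt p$. The operator $O=U(\ket f\!\bra0_{B_2(y)})U^\dagger$ acts on $B_3(y)$, has norm $\sqrt p$, and satisfies $Og=\Pi g$. The expectation of $O^\dagger\Pi$ is $p$ in $g$ and $0$ in $h$. Hence $p\leq\sqrt p\,\norm{g[y]-h[y]}_{\tr}$.
\end{proof}

\begin{lemma}[Fitting]\label{lem:fit}
There is a constant $C_1$ with the following property. From a sketch $s$ we can compute, in time $n^{O(d^3)}$, an atlas $\cW$ and a depth-$d$ circuit $V$ such that for every $g\in\cS_d$ with $\err(s,g)\leq\ell$:
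\begin{enumerate}
\item[(a)] $D(\cW,g)\leq C_1\ell$;
\item[(b)] when $V^\dagger g$ is measured in the computational basis, the expected number of wall cells with a nonzero outcome is at most $C_1\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Restrict gates to an $n^{-4}$-net, which has $\poly(n)$ elements. For a set $Y$ of cells, choose a depth-$d$ circuit $W$ on $\bigcup_{y\in Y}B_4(y)$ that minimizes $\sum_{y\in Y}\norm{h[y]-s_y}_{\tr}^2$, where $h=W\ket{0^n}$. One candidate is the rounded restriction of a circuit for $g$, and it reproduces each $g[y]$ to error $O(1/n)$. By minimality and the triangle inequality,
\begin{equation}\label{eq:fit}
 \sum_{y\in Y}\norm{h[y]-g[y]}_{\tr}^2\leq6\sum_{y\in Y}\norm{s_y-g[y]}_{\tr}^2+O(\abs Y/n^2).
\end{equation}

For (a), let $Y$ consist of the cells of $B_4(x)$, and find the minimizer $W_x$ by exhaustive search. The projector $Q_x$ is at most the sum of the projectors of Lemma~\ref{lem:compare} over $y\in Y$. Now sum \eqref{eq:fit} over $x$; each $y$ occurs at most $81$ times.

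For (b), let $Y$ be a wall, so that the minimizer acts within its band. Each term of the objective depends on the gates in $9$ consecutive rows of cells. Dynamic programming along the band therefore finds the minimizer. Let $V$ be the tensor product of these minimizers over all bands. Lemma~\ref{lem:compare} and \eqref{eq:fit} give the claim.
\end{proof}

\subsection{The filter of an atlas}

For a class $k$, let $N_k$ be the sum of $Q_x$ over its cells. These projectors have disjoint supports. Let $\Pi_k$ be the spectral projector of $N_k$ onto $[0,(2C_1+20)\ell]$. The \emph{filter} of the atlas is the contraction $F_\cW\coloneqq\Pi_1\cdots\Pi_K$. The spectrum of $N_k$ lies in $\{0,\ldots,n\}$, so Fourier inversion gives
\begin{equation}\label{eq:fourier}
 \Pi_k=\sum_{j=0}^nc_j\,e^{2\pi ijN_k/(n+1)},\qquad\abs{c_j}\leq1.
\end{equation}

\begin{lemma}[Filter]\label{lem:filter}
Let $g\in\cS_d$ and $0<\beta\leq1$.
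\begin{enumerate}
\item[(a)] If $D(\cW,g)\leq C_1\ell$, then $\norm{F_\cW g-g}\leq e^{-\ell}\leq\tau/2$.
\item[(b)] If $\norm{F_\cW^\dagger g}\geq\beta$, then $D(\cW,g)=O(\ell+\log(1/\beta))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the state $g$, the outcomes of the $Q_x$ in one class are independent. Hence $\ip g{e^{N_k}g}\leq e^{2C_1\ell}$, and $\norm{(I-\Pi_k)g}\leq e^{-10\ell}$. Telescoping gives $\norm{F_\cW g-g}\leq Ke^{-10\ell}\leq e^{-\ell}$.

(b) Write $D_k(h)=\ip h{N_kh}$. Let $h$ be obtained from $g$ by at most $K$ unitaries of the form $e^{i\theta N_k}$. Its light cones have radius $O(1)$. Each class therefore splits into $O(1)$ families within which the outcomes of the $Q_x$ are independent. The exponential Markov inequality, applied to the family with the largest mean, gives
\begin{equation}\label{eq:lowertail}
 \norm{\Pi_kh}^2\leq\exp\bigl((2C_1+20)\ell-\Omega(D_k(h))\bigr).
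\end{equation}
Next let $h'=e^{i\theta N_k}h$. The factor $e^{i\theta Q_y}$ commutes with $Q_x$ unless $y$ is within distance $10$ of $x$. Thus $\norm{Q_xh}\leq\norm{Q_xh'}+2\sum_y\norm{Q_yh}$, where the sum is over those cells $y$ of class $k$. Squaring and summing gives
\begin{equation}\label{eq:shift}
 D_j(h)=O\bigl(D_j(h')+D_k(h)\bigr)\quad\text{for every class }j.
\end{equation}
Set $h_1=g$. Using \eqref{eq:fourier} repeatedly, choose $h_{k+1}=e^{i\theta_kN_k}h_k$ so that $\norm{\Pi_K\cdots\Pi_kh_k}\geq\beta/(n+1)^{k-1}$ for all $k\leq K$. By \eqref{eq:lowertail} and $\log n\leq\ell$, each $D_k(h_k)$ is $O(\ell+\log(1/\beta))$. At most $K$ applications of \eqref{eq:shift} transfer this bound to $D_k(g)$.
\end{proof}

\section{Computing with atoms}\label{sec:atoms}

Let $w\coloneqq13\lceil C_2d^2\ell\rceil$, where $C_2$ is a large constant fixed in Lemma~\ref{lem:strips}. A \emph{strip partition} divides the columns of cells into consecutive intervals of width between $w$ and $3w$; the first and last may be narrower. It orders the cells strip by strip from left to right, and row by row within a strip. A \emph{strip MPS} is a unit vector given as an MPS in such an order, with one site per cell.

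\begin{definition}[Atom]
An \emph{atom} is a vector $F_\cW U\phi$, where $\cW$ is an atlas, $U$ is a depth-$d$ circuit, and $\phi$ is a strip MPS of bond dimension at most $\gamma^{-2}$. The number $\gamma$ is fixed in Lemma~\ref{lem:strips}.
\end{definition}

Different atoms may use different strip partitions. We will also need ancillas. A \emph{sheet} consists of one register of dimension at most $2^{O(d^2)}$ at each cell, and we use at most three sheets. A \emph{block circuit} is a product of $O(1)$ factors. Each factor is either a depth-$d$ circuit or a tensor product of unitaries on disjoint sets of cells of diameter $O(1)$. By \eqref{eq:fourier}, a filter is a combination of $\poly(n)$ block circuits, of weight $\poly(n)$.

The next lemma extends the splitting argument of Bravyi, Gosset and Movassagh \cite{BGM}. It uses the estimator of Van den Nest \cite{VdN}.

\begin{lemma}[Inner products]\label{lem:inner}
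Let $Z$ be a block circuit. Let $\phi$ and $\phi'$ be tensor products of strip MPS, one per sheet, of bond dimension at most $k$. Then $\ip{\phi'}{Z\phi}$ can be estimated to error $\beta$ in time $\poly(n,k,2^{d^2w},1/\beta)$.
\end{lemma}

\begin{proof}
Divide the columns into intervals of width $10w$. Let $Z_1$ consist of the gates whose whole backward light cone lies in one even-numbered interval, and write $Z=Z_2Z_1$. Then $Z_1$ is a tensor product over the even intervals. Light cones have radius $O(1)\leq w$, so $Z_2$ is a tensor product over the odd intervals, each widened by $w$ on both sides.

No strip meets two even intervals. For each even interval, group together the $O(1)$ strips of $\phi$, from all sheets, that meet it. List the groups and the remaining strips from left to right, respecting the order of the strips in each sheet. Within each group, list the registers row by row. A prefix of this order cuts $O(1)$ bonds of $\phi$. It also cuts $O(d^2w)$ two-qubit gates of $Z_1$, and $O(w)$ gates on $O(d^2)$ qubits. Hence $Z_1\phi$ is an explicit MPS of bond dimension $k^{O(1)}2^{O(d^2w)}$. The same argument applies to $Z_2^\dagger\phi'$, in a different order.

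We can therefore compute amplitudes of $f=Z_1\phi$ and $f'=Z_2^\dagger\phi'$, and sample a basis label $b$ with probability $\abs{f_b}^2$. The random variable $\overline{f'_b/f_b}$ has mean $\ip{f'}f$ and second moment at most $1$. A median of means gives the estimate.
\end{proof}

Call a vector \emph{accessible} if it is an explicit combination of vectors $Z\phi$ as in Lemma~\ref{lem:inner}, with weight and bond dimensions at most $e^{\poly(d)\ell}$. We can also estimate reduced density matrices of an accessible vector $u$. Let $f,f'$ be unit MPS on the first $j$ registers of one sheet, in any strip order. Put them on an extra sheet, padded with $\ket0$. Then
\begin{equation}\label{eq:swap}
 \ip u{(\ket f\!\bra{f'}\otimes I)u}=\ip{u\otimes f'}{\mathrm{SWAP}_{\leq j}(u\otimes f)},
\end{equation}
and $\mathrm{SWAP}_{\leq j}$ is a block circuit.

The following sweep is essentially the agnostic MPS learner of Bakshi et al.\ \cite{Bakshi}; see also the trimming step of \cite{LVV}. We include the proof because we allow an environment.

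\begin{lemma}[Sweep]\label{lem:sweep}
Let $\mathcal H_1,\ldots,\mathcal H_m$ be the registers of one sheet in a strip order, so $m\leq n$. Let $u\in\mathcal H_1\otimes\cdots\otimes\mathcal H_m\otimes\mathcal E$ be accessible, with $\norm u\leq1$. For $e^{-\poly(d)\ell}\leq\sigma<1$, we can efficiently compute at most $\sigma^{-2}$ orthonormal strip MPS, of bond dimension at most $\sigma^{-2}$, with the following property. Let $P$ project onto their span. If $f$ has Schmidt rank at most $k$ between the first $j$ registers and the rest, for every $j\leq m$, then
\begin{equation}
 \abs{\ip f{(I-P\otimes I_{\mathcal E})u}}\leq2n\sigma\sqrt k\,\norm f.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal V_0=\mathbb C$. At step $j$, take the reduced density matrix of $u$ on the first $j$ registers, compressed to $\mathcal V_{j-1}\otimes\mathcal H_j$. Using \eqref{eq:swap}, find a Hermitian estimate with operator-norm error at most $\sigma^2$. Let $\mathcal V_j$ be spanned by its eigenvectors with eigenvalue greater than $2\sigma^2$. Let $P'_j$ project onto the rest of $\mathcal V_{j-1}\otimes\mathcal H_j$. The true matrix has trace at most $1$, so $\dim\mathcal V_j\leq\sigma^{-2}$. The chosen basis vectors are thus MPS of the stated bond dimension. We output the basis of $\mathcal V_m$.

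We have $I-P=\sum_jP'_j\otimes I$. Viewed as a matrix across the $j$th cut, $P'_ju$ has operator norm at most $\sqrt3\sigma$, while $f$ has trace norm at most $\sqrt k\norm f$. Summing over $j$ proves the bound.
\end{proof}

\section{Finding an atom}\label{sec:search}

\subsection{A random gradient}

Consider a sheet whose register at $x$ has a basis consisting of $\ket0$ and further vectors $\ket i$. For a complex vector $\xi=(\xi_{x,i})$, define
\begin{equation}
 e(\xi)\coloneqq\bigotimes_x\Bigl(\ket0+\sum_i\xi_{x,i}\ket i\Bigr).
\end{equation}
Its part of degree $j$ in $\xi$ has squared norm at most $\norm\xi^{2j}/j!$.

\begin{lemma}[Random gradient]\label{lem:gradient}
Let $a\geq4$ and $1\leq b\leq\poly(d)\ell$ be given. Let $\omega$ be an accessible vector on this sheet and an environment, with $\norm\omega\leq1$. An efficient randomized procedure outputs a unit vector $v$ with the following property. For every fixed $\xi$ with $\norm\xi^2\leq b$ and $\norm{(e(\xi)^\dagger\otimes I)\omega}\geq e^a$,
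\begin{equation}
 \Pr\bigl[\re\ip v\xi\geq a/(11\sqrt b)\bigr]\geq e^{-O(b)}.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sweep} with $\sigma=e^{-b}/(2n)$. Let $\rho$ be the marginal of $\omega$ on the sheet. Compute a positive semidefinite $\widetilde\rho$ on the range of $P$ with $\norm{\widetilde\rho-P\rho P}_{\tr}\leq e^{-b}$. Let $k=\lceil6b\rceil$, let $e_k$ be the part of $e$ of degree at most $k$, and define
\begin{equation}
 G(z)\coloneqq\widetilde\rho^{1/2}e_k(z),\qquad h_{x,i}(z)\coloneqq\ip{\partial_{x,i}G(z)}{G(z)}.
\end{equation}
Both can be evaluated by contracting MPS with a counter for the degree. The procedure draws $z$ with independent standard complex Gaussian entries. It outputs $h(z)/\norm{h(z)}$, or an arbitrary unit vector if $h(z)=0$.

We have $\norm{e(\xi)}^2\leq e^b$ and $\norm{e(\xi)-e_k(\xi)}^2\leq\sum_{j>k}b^j/j!\leq1$. Apply Lemma~\ref{lem:sweep} to $e(\xi)$ tensored with unit vectors of the environment. Together with the error in $\widetilde\rho$, this gives $\norm{G(\xi)}\geq e^a-4$, and so $\norm{G(\xi)}^2\geq2e^a$.

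Let $\E_s$ and $\Pr_s$ refer to the Gaussian distribution shifted to have mean $s\xi$, and put $\Phi(s)=\E_s\norm G^2$. Then $\Phi(0)\leq\tr\widetilde\rho\leq2$. Since $G$ is holomorphic, $\Phi(1)\geq\norm{\E_1G}^2=\norm{G(\xi)}^2\geq2e^a$. By the mean value theorem for $\log\Phi$, some $s\in[0,1]$ satisfies
\begin{equation}\label{eq:mvt}
 a\Phi(s)\leq\Phi'(s)=2\,\E_s\re\ip h\xi.
\end{equation}
Expanding $G$ in the orthogonal monomials in $z-s\xi$ gives $\E_s\norm{\nabla G}^2\leq k\Phi(s)$. Since $\norm h\leq\norm G\norm{\nabla G}$, we obtain $\E_s\norm h\leq\sqrt k\,\Phi(s)$.

Let $\mathcal G$ be the event that $h\neq0$ and $\re\ip h\xi\geq a\norm h/(4\sqrt k)$. On this event the output has the required property. Its complement contributes at most $a\Phi(s)/2$ to the right side of \eqref{eq:mvt}. Gaussian hypercontractivity states that a polynomial of degree at most $k$ has $L^4$ norm at most $3^{k/2}$ times its $L^2$ norm \cite{ODonnell}. It extends to vector-valued polynomials by Minkowski's inequality. H\"older's inequality now gives
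\begin{equation}
 \frac a2\Phi(s)\leq2\sqrt b\;\E_s\bigl[\norm{\nabla G}\norm G\,1_{\mathcal G}\bigr]
 \leq2\sqrt{bk}\,3^{k/2}\,\Phi(s)\Pr\nolimits_s[\mathcal G]^{1/4}.
\end{equation}
Thus $\Pr_s[\mathcal G]\geq e^{-O(b)}$. The density of $\Pr_s$ relative to $\Pr_0$ has second moment $e^{2s^2\norm\xi^2}$. By Cauchy--Schwarz, $\Pr_0[\mathcal G]\geq e^{-2b}\Pr_s[\mathcal G]^2\geq e^{-O(b)}$.
\end{proof}

\subsection{Refining an atlas}

The next lemma prevents errors from compounding: the accuracy of its output does not depend on the accuracy $R$ of its input.

\begin{lemma}[Refinement]\label{lem:refine}
Let $u$ be accessible with $\norm u\leq1$, and let $\ell\leq R\leq\poly(d)\ell$. Given $u$, $R$ and an atlas $\cW$, an efficient randomized procedure outputs a sketch $s$ with the following property. If $g\in\cS_d$ satisfies $\abs{\ip gu}\geq\tau$ and $D(\cW,g)\leq R$, then $\err(s,g)\leq\ell$ with probability at least $e^{-\poly(d)\ell}$.
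\end{lemma}

\begin{proof}
We treat the $K$ classes independently, and obtain error at most $64\ell'$ on each, where $\ell'=\ell/(64K)$. Fix a class, let $W$ be the tensor product of its circuits $W_x$, and let $x$ range over its cells. Let $\rho_x$ be the marginal of $W^\dagger g$ on $B_4(x)$. The joint marginal on these regions is $\bigotimes_x\rho_x$.

On $B_4(x)$, define $q=I-\ket0\!\bra0$. Let the operators $L_i$ consist of $q$ and of $\ket0\!\bra j$ for all nonzero strings $j$. Then $\sum_iL_i^\dagger L_i=2q$. Put
\begin{equation}
 p_x\coloneqq\tr(\rho_xq),\qquad\mu_{x,i}\coloneqq\tr(\rho_xL_i).
\end{equation}
We have $\sum_xp_x\leq R$ and $\norm{\mu_x}^2\leq2p_x$. We first estimate $\mu$, and then convert the estimate into a sketch.

\emph{One improvement step.} Suppose that $\widehat\mu$ has $\norm{\widehat\mu_x}\leq\sqrt2$ for all $x$, and that $r=\mu-\widehat\mu$ satisfies $\ell'<\norm r^2\leq2R$. We seek a unit vector correlated with $r$. Consider first the case $\re\ip r\mu\geq\norm r^2/2$.

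Let $0<t,\eta\leq1/100$ be chosen below. At each $x$, attach an ancilla by the isometry
\begin{equation}
 J_x=(I-2\eta q)^{1/2}\otimes\ket0+\sqrt\eta\sum_iL_i\otimes\ket i.
\end{equation}
Cells outside the class get one-dimensional ancillas. The vector $\omega=(\bigotimes_xJ_x)W^\dagger u$ is accessible, and it does not depend on $g$. For $\xi=tr/\sqrt\eta$, we have $(e(\xi)^\dagger\otimes I)\omega=(\bigotimes_xT_x)W^\dagger u$, where
\begin{equation}
 T_x=(I-2\eta q)^{1/2}+Y_x,\qquad Y_x=t\sum_i\overline{r_{x,i}}\,L_i,\qquad\norm{Y_x}\leq\sqrt2\,t\norm{r_x}\leq4t.
\end{equation}
Write $T_x^\dagger T_x=I+X_x$. Then $\norm{X_x+2\eta q}\leq3\norm{Y_x}$ and $\norm{X_x}\leq1/2$. Also, $(I-2\eta q)^{1/2}-I$ is a multiple of $q$ with coefficient at most $2\eta$ in absolute value. With Cauchy--Schwarz, these facts give
\begin{align*}
 \tr(\rho_xX_x)&\geq2t\re\ip{r_x}{\mu_x}-O(\eta p_x+t^2\norm{r_x}^2),\\
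 \tr(\rho_xX_x^2)&=O(\eta p_x+t^2\norm{r_x}^2).
\end{align*}
Since $(I+X_x)^{-1}\preceq I-X_x+2X_x^2$, there is a constant $C\geq1$ such that
\begin{equation}
 \prod_x\tr\bigl(\rho_x(T_x^\dagger T_x)^{-1}\bigr)\leq\exp\bigl(-2t\re\ip r\mu+C\eta R+Ct^2\norm r^2\bigr).
\end{equation}
By Cauchy--Schwarz and the product form of the marginal, $\abs{\ip gu}^2$ is at most this product times $\norm{(\bigotimes_xT_x)W^\dagger u}^2$. Choose $t=1/(100C)$ and $\eta=t\ell'/(8CR)$. For $C_0$ large enough in \eqref{eq:ell}, we have $t\ell'/8\geq\max\{4,2\log(1/\tau)\}$. Therefore
\begin{equation}
 2\log\norm{(e(\xi)^\dagger\otimes I)\omega}\geq\frac t2\norm r^2-C\eta R-2\log\frac1\tau\geq\frac{t\ell'}4.
\end{equation}
Apply Lemma~\ref{lem:gradient} with $a=t\ell'/8$ and $b=2R/\eta$. With probability $e^{-\poly(d)\ell}$, it returns a unit vector $v$ with
\begin{equation}\label{eq:progress}
 \re\ip vr\geq\kappa\coloneqq\frac{\eta\ell'}{125\sqrt R}.
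\end{equation}

In the remaining case, $\re\ip r{-\widehat\mu}>\norm r^2/2$. Since $\norm{\widehat\mu}^2\leq8R$, the vector $v=-\widehat\mu/\norm{\widehat\mu}$ satisfies \eqref{eq:progress}.

\emph{Iteration.} Start from $\widehat\mu=0$. At each step, guess which case holds, add $\kappa v$ to $\widehat\mu$, and project each $\widehat\mu_x$ onto the ball of radius $\sqrt2$. A successful step decreases $\norm r^2$ by at least $\kappa^2$. After at most $2R/\kappa^2\leq\poly(d)$ successful steps, we have $\norm r^2\leq\ell'$. We guess the number of steps as well. All guesses and steps succeed with probability $e^{-\poly(d)\ell}$.

\emph{The sketch.} Let $\Lambda_x$ be the channel that pads a state on $B_4(x)$ with $\ket0$, applies $W_x$, and restricts to $B_3(x)$. By the light-cone facts, $\Lambda_x(\rho_x)=g[x]$. Write $\mu_x=(f_x,p_x)$, where $f_x=q\rho_x\ket0$, and similarly $\widehat\mu_x=(\widehat f_x,\widehat p_x)$. Let $\theta=\ell'/R$.

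If $\abs{\widehat p_x}\leq\theta$, set $s_x=\Lambda_x(\ket0\!\bra0+\ket{\widehat f_x}\!\bra0+\ket0\!\bra{\widehat f_x})$. Then $\norm{s_x-g[x]}_{\tr}\leq2\norm{r_x}+2p_x$. Either $p_x\leq2\theta$ or $p_x\leq2\norm{r_x}$, so $p_x^2\leq2\theta p_x+4\norm{r_x}^2$. These cells contribute at most $8\ell'+8(2\theta R+4\ell')=56\ell'$ to the error.

There are at most $8R/\theta^2\leq\poly(d)\ell$ other cells. For each, choose $s_x$ uniformly from a $\theta^{3/2}$-net of the marginals of depth-$d$ states on $B_3(x)$. Discretizing the $O(d^3)$ relevant gates gives such a net of size $e^{\poly(d)}$. With probability $e^{-\poly(d)\ell}$, every choice is within $\theta^{3/2}$ of $g[x]$. These cells then contribute at most $8R\theta=8\ell'$.
\end{proof}

\subsection{Reduction to strips}

\begin{lemma}[Strips]\label{lem:strips}
For a suitable constant $C_2$, there is $\gamma$ with $e^{-O(d^4\ell)}\leq\gamma\leq e^{-\ell}$ such that the following holds. Let $g\in\cS_d$ and $V$ satisfy Lemma~\ref{lem:fit}(b). Let $u$ be accessible, with $\norm u\leq1$ and $\abs{\ip gu}\geq\tau/2$. Given $u$ and $V$, we can efficiently sample a strip MPS $\phi$ of bond dimension at most $\gamma^{-2}$ such that $\abs{\ip{V\phi}u}\geq\gamma$ with probability at least $e^{-\poly(d)\ell}$.
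\end{lemma}

\begin{proof}
Write $h=V^\dagger g=Z\ket{0^n}$, where $Z$ has depth $2d$.

\emph{A likely outcome on the walls.} Let $p_y$ be the probability that the wall cell $y$ has a nonzero outcome in $h$. This event is independent of the joint outcomes of all but at most $80$ other cells. Call $y$ light if $p_y\leq1/320$. The Lov\'asz local lemma \cite{AS} states that if $p_y\leq a_y\prod_{y'\sim y}(1-a_{y'})$ in a dependency graph, with $a_y\in[0,1)$, then no event occurs with probability at least $\prod_y(1-a_y)$. Taking $a_y=2p_y$, all light cells are zero with probability $e^{-O(\ell)}$. There are $O(\ell)$ other wall cells, each with at most $d^2$ qubits. Hence there is a string $b$ on the walls such that $f=(\bra b\otimes I)h$ has $\norm f^2\geq e^{-O(d^2\ell)}$.

\emph{A product of one-dimensional states.} The gaps have disjoint light cones, so the marginal $\rho$ of $h$ on them is a product over the gaps. Each factor is purified by running $Z$ on the gap widened by two cells on each side. This purification has Schmidt rank $2^{O(d^2)}$ across every prefix of the row-by-row order. Measuring the added qubits in the computational basis does not increase these ranks. Thus $\rho$ is a mixture of product states over the gaps, whose factors obey the same rank bound. Since $\rho\succeq ff^\dagger$, we have $\ip f{\rho f}\geq\norm f^4$. Some state $c'$ in the mixture therefore has $\abs{\ip{c'}f}\geq\norm f^2$. With $c=\ket b\otimes c'$, we obtain
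\begin{equation}\label{eq:gamma0}
 \abs{\ip ch\ip h{V^\dagger u}}\geq\gamma_0\coloneqq e^{-C_3d^2\ell}
\end{equation}
for a constant $C_3\geq1$ that does not depend on $C_2$.

\emph{Random cuts.} For each band $j$, let $R_j=Z(2\ket0\!\bra0_{\text{band }j}-I)Z^\dagger$. These reflections commute. Each acts within two cells of its band, and has operator Schmidt rank $2^{O(d^2)}$ across every prefix of the row-by-row order. Let $J$ be a uniformly random set of bands, and put $c_J=\prod_{j\in J}R_j\,c$. Each $c_J$ is a unit vector, and
\begin{equation}\label{eq:twirl}
 \E_J\,c_J=\prod_j\frac{I+R_j}2\,c=h\ip hc.
\end{equation}
By \eqref{eq:gamma0}, we have $\abs{\ip{c_J}{V^\dagger u}}\geq\gamma_0/2$ with probability at least $\gamma_0/2$.

Divide the bands into consecutive groups of $w/13$. In each complete even-numbered group, take the first band outside $J$, and cut along the left edge of its central column. Some such group lies entirely in $J$ with probability at most $n2^{-w/13}$. We choose $C_2$ so that this is at most $\gamma_0/4$. Otherwise the cuts form a strip partition that depends only on $J$. No gap, and no $R_j$ with $j\in J$, crosses a cut. So $c_J$ is a product over the strips, and has Schmidt rank at most $k=2^{O(d^2w)}$ across every prefix of the strip order.

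\emph{The procedure.} Sample $J$ and form its strip partition. Apply Lemma~\ref{lem:sweep} to $V^\dagger u$, with no environment and $\sigma=\gamma_0/(8n\sqrt k)$. Return one of the resulting basis vectors uniformly at random, or $\ket{0^n}$ if there is no partition or no basis vector. With probability at least $\gamma_0/4$ over $J$, we have $\norm{PV^\dagger u}\geq\gamma_0/4$. One of the at most $\sigma^{-2}$ basis vectors then has overlap at least $\gamma\coloneqq\sigma\gamma_0/4$ with $V^\dagger u$.
\end{proof}

\subsection{Correctness proof for the search}

\begin{proof}[Proof of Proposition~\ref{prop:atoms}]
(a) For $g=U\ket{0^n}$, let $W_x$ be the restriction of $U$ to $B_8(x)$. Then $Q_xg=0$ for all $x$, so $g=F_\cW U\ket{0^n}$. For a Pauli string $P$, we have $PF_\cW U\phi=F_{\cW'}(PU)\phi$, where $W'_x$ is $W_x$ followed by the restriction of $P$ to $B_8(x)$. Single-qubit gates can be absorbed into the last layer of a circuit.

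(b) This follows from \eqref{eq:fourier} and Lemma~\ref{lem:inner}.

(c) Suppose $\abs{\ip gu}\geq\tau$. Some atom $F_\cW U\phi$ in the description of $u$ has overlap at least $\tau\gamma^5$ with $g$, so $\norm{F_\cW^\dagger g}\geq\tau\gamma^5$. By Lemma~\ref{lem:filter}(b), $D(\cW,g)\leq R$ for some fixed $R=O(d^4\ell)$. We run the following steps for the atlas of every atom of $u$.

Lemma~\ref{lem:refine} gives a sketch $s$, and Lemma~\ref{lem:fit} turns it into an atlas $\cW'$ and a circuit $V$. If $\err(s,g)\leq\ell$, then Lemma~\ref{lem:filter}(a) gives $\abs{\ip g{F_{\cW'}^\dagger u}}\geq\tau/2$. The vector $F_{\cW'}^\dagger u$ is accessible and has norm at most $1$. Apply Lemma~\ref{lem:strips} to it to obtain $\phi'$, and output the atom $F_{\cW'}V\phi'$. For the right initial atlas, this atom has overlap at least $\gamma$ with $u$ with probability $e^{-\poly(d)\ell}$. Repeating $e^{\poly(d)\ell}$ times gives the required list.
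\end{proof}

\section{Beyond two dimensions}\label{sec:graphs}

On a general graph, we replace the reflections in \eqref{eq:twirl} by a sparser random product. Constants in this section depend on $d$ and the degree.

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Let $g=U\ket{0^n}$ have depth $d$, and let $c$ be a product state with $\abs{\ip gc}^2\geq1/\chi$. The projectors $\Pi_i=U\ket1\!\bra1_iU^\dagger$ commute, and $\Pi_i$ acts on the ball of radius $d$ around the qubit $i$. Join two qubits if their balls meet. This graph has degree less than a constant $\Gamma$, so it has a proper coloring with $\Gamma$ colors. Let $N_k$ be the sum of the $\Pi_i$ of color $k$, and let $N=\sum_kN_k$. In the state $c$, the outcomes within one color are independent, and they all vanish with probability at least $1/\chi$. Hence $\ip c{N_kc}\leq\log\chi$.

Let $J$ contain each qubit independently with probability $p=1/(2e\Gamma)$, and put $c_J=\prod_{i\in J}(I-\Pi_i/p)\,c$. Then $\E\,c_J=g\ip gc$. By H\"older's inequality,
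\begin{equation}
 \E\norm{c_J}^2=\ip c{(1/p-1)^Nc}\leq\prod_k\ip c{p^{-\Gamma N_k}c}^{1/\Gamma}\leq\chi^{p^{-\Gamma}}.
\end{equation}
Suppose $\norm u\leq1$ and $\abs{\ip gu}\geq\tau$. Let $\widehat c_J$ be the normalization of $c_J$, and set $\beta=\tau^2\chi^{-1-p^{-\Gamma}}$. Cauchy--Schwarz gives $\E\abs{\ip{\widehat c_J}u}^2\geq\beta$. Thus $\abs{\ip{\widehat c_J}u}^2\geq\beta/2$ with probability at least $\beta/2$.

For each connected component of $J$, form a block from the balls around its qubits. Make every other qubit a block by itself. This partition depends only on $J$, and $c_J$ is a product over its blocks. There are at most $n(e\Gamma)^s$ connected sets of $s$ qubits, so some component has size at least $s$ with probability at most $n2^{-s}$. Except with probability $\beta/4$, all blocks therefore have $O(\log(n/\beta))$ qubits. We discard $J$ otherwise.

Now take atoms to be unit MPS of polynomial bond dimension, over any ordered partition into blocks of this size. They include product states and are closed under Pauli strings. Their amplitudes can be computed and their basis labels sampled. So the estimator in Lemma~\ref{lem:inner} applies directly to their inner products and to \eqref{eq:swap}. The proof of Lemma~\ref{lem:sweep} then applies with blocks as registers. Taking $k=1$ and $\sigma=\sqrt\beta/(8n)$ gives, with probability at least $\beta/4$, a list containing an atom of overlap at least $\sigma\sqrt\beta/4$ with $u$.

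Repetition gives the search of Proposition~\ref{prop:atoms}(c) for all $g$ as above, with an inverse-polynomial $\gamma\leq e^{-\ell}$. The proofs of Lemma~\ref{lem:trunc} and Theorem~\ref{thm:main} now apply with $\cS_d$ replaced by this set of states.
\end{proof}

\section{Discussion}

In two dimensions, and with the guiding states considered here, a superpolynomial quantum speedup for GLHP requires a ground state that is not a polynomial-weight superposition of constant-depth states. Exponential $\ell_1$-norm and entanglement that saturates the area law are not sufficient. Our exponents are very large, so this is a statement about complexity. For sparse ground states, TPM remains much faster.

It is open whether Theorem~\ref{thm:main} holds in three dimensions. The estimates behind Lemmas~\ref{lem:compare}, \ref{lem:filter} and~\ref{lem:refine} use only bounded light cones. Two dimensions are essential in the dynamic program of Lemma~\ref{lem:fit}(b), and in the MPS representations of Lemmas~\ref{lem:inner} and~\ref{lem:strips}. Theorem~\ref{thm:graph} avoids these steps only by assuming that each component overlaps a product state.

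Our hypothesis also does not cover every area-law state. A natural next case is topological order, with $\ket{0^n}$ replaced by a fixed reference such as a toric code state. Lemma~\ref{lem:compare} uses the fact that a shallow state can be disentangled locally, so this case would need a different comparison argument.

\begin{thebibliography}{99}
\bibitem{LT} L. Lin and Y. Tong. Near-optimal ground state preparation. \emph{Quantum} 4:372, 2020.
\bibitem{GL} S. Gharibian and F. Le Gall. Dequantizing the quantum singular value transformation: hardness and applications to quantum chemistry and the quantum PCP conjecture. \emph{STOC}, 2022.
\bibitem{Kirby} W. Kirby et al. Observation of improved accuracy over classical sparse ground state solvers using a quantum computer. arXiv:2603.03496, 2026.
\bibitem{YZ} X.-T. Yuan and T. Zhang. Truncated power method for sparse eigenvalue problems. \emph{J. Mach. Learn. Res.} 14:899--925, 2013.
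\bibitem{CWZ} S. L. Chandra, D. Wang and C. Zhang. Ground state energy estimation and preparation by the truncated power method. arXiv:2610.05627, 2026.
\bibitem{HHKL} J. Haah, M. B. Hastings, R. Kothari and G. H. Low. Quantum algorithm for simulating real time evolution of lattice Hamiltonians. \emph{FOCS}, 2018.
\bibitem{LeGall} F. Le Gall. Classical algorithms for constant approximation of the ground state energy of local Hamiltonians. arXiv:2410.21833, 2024.
\bibitem{ZWY} Y. Zhang, Y. Wu and X. Yuan. A dequantized algorithm for the guided local Hamiltonian problem. arXiv:2411.16163, 2024.
\bibitem{Vidal} G. Vidal. Efficient classical simulation of slightly entangled quantum computations. \emph{Phys. Rev. Lett.} 91:147902, 2003.
\bibitem{LVV} Z. Landau, U. Vazirani and T. Vidick. A polynomial time algorithm for the ground state of one-dimensional gapped local Hamiltonians. \emph{Nature Physics} 11:566--569, 2015.
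\bibitem{BGM} S. Bravyi, D. Gosset and R. Movassagh. Classical algorithms for quantum mean values. \emph{Nature Physics} 17:337--341, 2021.
\bibitem{BGL} S. Bravyi, D. Gosset and Y. Liu. Classical simulation of peaked shallow quantum circuits. \emph{STOC}, 2024.
\bibitem{Huang} H.-Y. Huang, Y. Liu, M. Broughton, I. Kim, A. Anshu, Z. Landau and J. R. McClean. Learning shallow quantum circuits. \emph{STOC}, 2024.
\bibitem{LL} Z. Landau and Y. Liu. Learning quantum states prepared by shallow circuits in polynomial time. \emph{STOC}, 2025.
\bibitem{KKR} H.-S. Kim, I. H. Kim and D. Ranard. Learning state preparation circuits for quantum phases of matter. arXiv:2410.23544, 2024.
\bibitem{AD} S. Arunachalam and A. Dutt. Tomography of quantum states with bounded extent. arXiv:2606.07425, 2026.
\bibitem{BKS} B. Barak, P. K. Kothari and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. \emph{STOC}, 2017.
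\bibitem{YW} N. Yu and T.-C. Wei. Learning marginals suffices! arXiv:2303.08938, 2023.
\bibitem{VdN} M. Van den Nest. Simulating quantum computers with probabilistic methods. \emph{Quantum Inf. Comput.} 11:784--812, 2011.
\bibitem{Bakshi} A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell and E. Tang. Learning the closest product state. \emph{STOC}, 2025.
\bibitem{ODonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}, Chapters 9 and 11. Cambridge University Press, 2014.
\bibitem{AS} N. Alon and J. H. Spencer. \emph{The Probabilistic Method}, 4th edition, Lemma 5.1.1. Wiley, 2016.
\end{thebibliography}

\end{document}
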